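\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{On the Optimality of the Superlinear Convergence Rate\\ of the Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the inverse of a maximal monotone operator is Lipschitz continuous at $0$ with modulus $a$, the proximal point algorithm (PPA) with parameters $c_k$ bounded away from zero has error $O(\Pi_k)$, where $\Pi_k=\prod_{j<k}a/(a^2+c_j^2)^{1/2}$. By results of Tao and Yuan and of Gu and Yang, relaxation does not improve this bound of Rockafellar. We ask whether any method does, given $a$, the same prescribed parameters and one resolvent evaluation per iteration. In every Hilbert space of dimension at least two, some deterministic method guarantees the error $o(\Pi_k)$ if and only if $\sum_kc_k^{-2}=\infty$. Thus, when $c_k$ grows linearly or faster, the PPA is optimal up to a single constant factor, already in the plane. For randomized methods and $c_k\to\infty$, we show that $\Pi_k$ can be improved almost surely by a geometric factor $\sigma^k$, $\sigma<1$, if and only if the dimension is at most three. The infimum of the admissible $\sigma$ is $1/4$ on the line and $4/(3\sqrt3)$ in the plane.
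\end{abstract}

\section{Introduction}

Throughout, $H$ is a real Hilbert space and $T:H\to2^H$ is a maximal monotone operator. We look for a solution $z^*$ of
\begin{equation}\label{prob}
0\in T(z)
\end{equation}
by evaluating the resolvents $J_{c_kT}:=(I+c_kT)^{-1}$, where the proximal parameters $c_k>0$ are prescribed and bounded away from zero. The proximal point algorithm (PPA) \cite{Mar,Rock} is the case $\gamma=1$ of the generalized scheme \cite{EB}
\begin{equation}\label{GPPA}
z^{k+1}=z^k-\gamma\bigl(z^k-J_{c_kT}(z^k)\bigr),\qquad\gamma\in(0,2).
\end{equation}
Suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a>0$ (Definition \ref{def-lip}). Rockafellar's analysis \cite{Rock} shows that the PPA then satisfies
\begin{equation}\label{rate}
\|z^k-z^*\|=O(\Pi_k),\qquad \Pi_k:=\prod_{j=0}^{k-1}\rho_j,\qquad\rho_j:=\frac{a}{\sqrt{a^2+c_j^2}}.
\end{equation}
The convergence is superlinear when $c_k\to\infty$, which is the usual reason for increasing the penalty in multiplier methods \cite{RockALM}. See \cite{Luque} for an extension to nonunique solutions.

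Tao and Yuan \cite{TY} extended this analysis to \eqref{GPPA}. They showed by a rotation of the plane that the factor $\rho_k$ is attained, and that no fixed $\gamma\ne1$ guarantees superlinear convergence. Gu and Yang \cite{GY} then found the tight factor for $\gamma<1$. These results settle optimality within the family \eqref{GPPA}. They leave open what can be gained from memory, anchoring, quasi-Newton steps or randomization, and the rotation itself is solved in two evaluations (Section \ref{sec-ex}).

Lower bounds for larger classes of methods are known in neighboring settings. Park and Ryu \cite{PR} proved that the accelerated PPA of \cite{Kim} and its strongly monotone version are exactly optimal among deterministic methods with $c_k\equiv c$; see also \cite{JSY}. For $(1/a)$-strongly monotone operators their factor is $a/(a+2c)$, which is only about half of $\rho_k$ for large $c$, and the dimension of their examples grows with the number of iterations. For linear operators and forward evaluations, sharp rates come from conformal maps \cite{Aziz,SA}. The half disc that we use below, and the number $4/(3\sqrt3)$, appear in \cite{SA} in that context. In \cite{GIGM}, gradient descent is shown to be optimal in high dimension under conditions that compare each point only with the solution set. In our problem monotonicity also links the evaluated points to one another, and a method can exploit this.

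The purpose of this paper is to determine how far \eqref{rate} can be improved by an arbitrary method that knows $a$ and evaluates $J_{c_kT}$ once at iteration $k$. For $\dim H\ge2$ and every deterministic method, we construct one operator satisfying Rockafellar's condition on which
\begin{equation}\label{lower}
\|z^k-z^*\|\ \ge\ \exp\Bigl(-C\sum_{j=0}^{k+1}\rho_j^2\Bigr)\,\Pi_k\,\|z^0-z^*\|>0\qquad\text{for all }k\ge0,
\end{equation}
where $C$ is an absolute constant. Conversely, we give a two-step scheme that gains an unbounded factor over $\Pi_k$ whenever the series in \eqref{lower} diverges. Hence the PPA is optimal up to a constant factor among deterministic methods exactly when $\sum_kc_k^{-2}<\infty$.

For randomized methods the answer depends on the dimension in a different way. Let $c_k\to\infty$, and let $\sigma(H)$ be the infimum of those $\sigma$ for which the error $O(\sigma^k\Pi_k)$ can be guaranteed almost surely. We prove that
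\begin{equation}\label{table}
\begin{array}{c|cccc}
\dim H&1&2&3&\ge4\\ \hline
\sigma(H)&\ 1/4\ &\ 4/(3\sqrt3)\ &\ \text{in }[4/(3\sqrt3),\,1)\ &\ 1
\end{array}
\end{equation}
The upper bounds in dimensions one and two adapt the idea of Altschuler and Parrilo \cite{AP} of drawing stepsizes from an equilibrium measure. The main work lies in the lower bounds, which hold for all randomized methods in a fixed dimension, and in the case of dimension three.

Section \ref{sec-pre} collects definitions and standard facts. We prove \eqref{lower} in Section \ref{sec-det} and its converse in Section \ref{sec-sharp}. The lower and upper bounds in \eqref{table} are proved in Sections \ref{sec-rlow} and \ref{sec-rup}, respectively, and Section \ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}

\subsection{Some Definitions}

The first definition is Rockafellar's \cite{Rock}.

\begin{definition}\label{def-lip}
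$T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$ if $T^{-1}(0)=\{z^*\}$ and there is $\tau>0$ such that $\|x-z^*\|\le a\|u\|$ whenever $u\in T(x)$ and $\|u\|\le\tau$. We write $\cT_a$ for the class of maximal monotone operators with this property, and $\cT_a^\infty$ for the subclass with $\tau=\infty$.
\end{definition}

\begin{definition}
Let $a$ and $\{c_k\}$ be given. A \emph{deterministic method} consists of a point $z^0\in H$ and arbitrary maps $\Phi_k:H^{k+1}\to H$. Applied to $T$, it generates
\[
\tilde z^k=J_{c_kT}(z^k),\qquad z^{k+1}=\Phi_k(\tilde z^0,\dots,\tilde z^k).
\]
In a \emph{randomized method}, $z^0$ and the $\Phi_k$ also depend on a random seed whose law does not depend on $T$, and they are jointly measurable in all their arguments.
\end{definition}

\begin{definition}
For a given sequence $c_k\to\infty$, $\sigma(H)$ is the infimum of all $\sigma>0$ for which some randomized method satisfies, for every $T\in\cT_a$, $\|z^k-z^*\|=O(\sigma^k\Pi_k)$ almost surely.
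\end{definition}

We always write $u^k:=(z^k-\tilde z^k)/c_k\in T(\tilde z^k)$. Replacing $T$ by $aT$ and $c_k$ by $c_k/a$ changes neither the resolvents nor $\rho_k$. \emph{All proofs and schemes below are therefore written for $a=1$.}

\subsection{An Example}\label{sec-ex}

Identify $\R^2$ with $\C$. Up to translation and orientation, the example of \cite{TY} is $T^{-1}(u)=z^*\pm\ii u$. On it the PPA has error exactly $\Pi_k|z^0-z^*|$. However, one evaluation leaves only the two candidates $z^*=\tilde z^0\mp\ii u^0$, and a second evaluation at either candidate decides between them. The nonlinear operator of Section \ref{sec-det} renews this twofold ambiguity, on a smaller scale, after every evaluation.

\subsection{Some Known Results}

By Minty's theorem \cite{Minty}, for each nonexpansive $N:H\to H$ the set
\begin{equation}\label{minty}
\bigl\{(x,u)=\bigl(\tfrac12(w+N(w)),\ w-N(w)\bigr):w\in H\bigr\}
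\end{equation}
is the graph of a maximal monotone operator, which we call $T_N$. For any $T$ and any method, $\ip{\tilde z^k-z^*}{u^k}\ge0$ gives
\begin{equation}\label{firm}
\|\tilde z^k-z^*\|^2+c_k^2\|u^k\|^2\le\|z^k-z^*\|^2.
\end{equation}

Lower bounds pass from a finite-dimensional subspace $H_0$ to $H$ in the usual way. Fix $b\in H_0^\perp$ and extend an operator $T$ on $H_0$ by
\begin{equation}\label{embed}
\hat T(x+x')=T(x)+(x'-b),\qquad x\in H_0,\ x'\in H_0^\perp.
\end{equation}
This preserves maximal monotonicity, membership in $\cT_1^\infty$ and nonexpansiveness of the inverse. The $H_0^\perp$-component of the resolvent does not depend on $T$, so the $H_0$-components of a method on $H$ form a method on $H_0$.

The next lemma is classical potential theory, see \cite{Rans}. Let $\F_1,\F_2,\F_4$ denote the real numbers, the complex numbers and the quaternions, and put
\[
K_n=\{q\in\F_n:|q|\le1,\ \re q\ge0\},\qquad\sigma_1=\tfrac14,\quad\sigma_2=\tfrac4{3\sqrt3},\quad\sigma_4=1.
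\]

\begin{lemma}\label{lem-curve}
For $n\in\{1,2,4\}$ there is a $2\pi$-periodic $C^1$ curve $\Gamma:\R\to K_n$ such that, for $\theta$ uniform on $[0,2\pi]$,
\begin{itemize}
\item[(i)] $\sup_{\zeta\in\F_n}\E|\zeta-\Gamma(\theta)|^{-1/4}<\infty$;
\item[(ii)] $\E\log|\zeta-\Gamma(\theta)|\ge\log\sigma_n$ for all $\zeta\in\F_n$, with equality if $n\le2$ and $\zeta\in K_n$.
\end{itemize}
\end{lemma}

\begin{proof}
For $n\le2$ let $\Gamma(\theta)=\Psi(e^{\ii\theta})$, where $\Psi$ is the conformal map of $\{|v|>1\}$ onto $\C\setminus K_n$ given by
\[
\Psi(v)=\frac12+\frac{v+v^{-1}}4\quad(n=1),\qquad
\frac{\Psi(v)-\ii}{\Psi(v)+\ii}=\Bigl(\frac{v-e^{2\pi\ii/3}}{v-e^{-2\pi\ii/3}}\Bigr)^{3/2}\quad(n=2),
\]
with the principal branch. In both cases $\Psi(v)/v\to\sigma_n$ at infinity. The derivative $\Gamma'$ vanishes at two points of a period, to order $1$ for $n=1$ and to order $1/2$ for $n=2$. Thus the law of $\Gamma(\theta)$ has an $L^{3/2}$ density with respect to arc length, and H\"older's inequality gives (i). By Jensen's formula for $v\mapsto v(\Psi(1/v)-\zeta)$, the mean in (ii) equals $\log\sigma_n+\log|\Psi^{-1}(\zeta)|$ on $\C\setminus K_n$ and $\log\sigma_n$ at interior points of $K_n\subset\C$. By (i) it is continuous in $\zeta$, which gives (ii). For $n=4$, let $\Gamma$ run at unit speed around the unit circle of a plane of imaginary quaternions. Projecting $\zeta$ onto that plane does not increase $|\zeta-\Gamma(\theta)|$, and the same argument applies with $\Psi(v)=v$.
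\end{proof}

\section{A Lower Bound for Deterministic Methods}\label{sec-det}

We work in $\C$ and answer the evaluations of a given method one at a time, in the manner of a resisting oracle \cite{NY}. All answers must fit a single maximal monotone operator that satisfies the Lipschitz condition everywhere, with no loss in the modulus.

\subsection{Interpolation of One Evaluation}

Put $g(w,n)=|w-n|-\frac12|w+n|$. By \eqref{minty}, $T_N$ belongs to $\cT_1^\infty$ and has the zero $z^*$ if
\begin{equation}\label{cone}
N(z^*)=z^*\qquad\text{and}\qquad g(w-z^*,N(w)-z^*)\ge0\quad\text{for all }w.
\end{equation}
The triangle inequality gives
\begin{equation}\label{gfacts}
g(w,n)\ge\tfrac12(|w|-3|n|),\qquad g(w-p,n-p)\ge g(w,n)-|p|.
\end{equation}

\begin{lemma}\label{lem-tent}
Let $y,u\in\C$, $u\neq0$, $\beta:=\ip yu/|u|>0$ and $0<\eta\le\frac12$. Assume that
\begin{equation}\label{tenthyp}
|y|^2+3\beta^2\le(1-\tfrac54\eta^2)|u|^2.
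\end{equation}
Then $w_0:=y+u/2$ lies in the annulus $\{\frac45\beta\le|w|\le\sqrt5|u|\}$, and there is a nonexpansive $M:\C\to\C$ that vanishes outside this annulus and satisfies
\[
M(w_0)=y-u/2,\qquad g(w,M(w))\ge\min\{\tfrac12|w|,\ \tfrac25\eta\beta\}\quad\text{for all }w.
\]
\end{lemma}

\begin{proof}
Let $n_0=y-u/2$ and $\delta=|w_0|-|n_0|$. We have $|w_0|^2-|n_0|^2=2\beta|u|$ and
\[
|u|\le|w_0|+|n_0|\le(4|y|^2+|u|^2)^{1/2}\le\sqrt5|u|,
\]
so $\frac45\beta\le\delta\le2\beta$. Define $M(0)=0$ and
\[
M(w)=\psi(|w|)\,\omega\,w/|w|,\qquad\psi(r)=\max\bigl\{0,\ |n_0|-\bigl|r-|w_0|\bigr|\bigr\},
\]
where $|\omega|=1$ is chosen so that $M(w_0)=n_0$. The function $\psi$ vanishes outside $[\delta,|w_0|+|n_0|]$, which gives the claims about the annulus. For unit vectors $e,e'$ we have $|re-r'e'|^2=(r-r')^2+rr'|e-e'|^2$. Since $\psi$ is $1$-Lipschitz and $0\le\psi(r)\le r$, it follows that $M$ is nonexpansive.

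For $n=M(w)$ and $\vartheta=\frac32-\frac52\re\omega$, expansion gives
\begin{equation}\label{ident}
|w-n|^2-\tfrac14|w+n|^2=\tfrac34(|w|-|n|)^2+\vartheta|w||n|.
\end{equation}
At $w_0$ the left side equals $|u|^2-|y|^2$, which is at least $\frac34\delta^2+\frac54\eta^2|u|^2$ by \eqref{tenthyp}. As $|w_0||n_0|\le\frac54|u|^2$, we get $\vartheta\ge\eta^2$. If $n=0$, then $g(w,n)=\frac12|w|$. Otherwise $|w|-|n|\ge\delta$, and \eqref{ident} is at least
\[
\tfrac14(3-\eta^2)(|w|-|n|)^2+\tfrac14\eta^2(|w|+|n|)^2\ge\tfrac34\eta\delta(|w|+|n|).
\]
Division by $|w-n|+\frac12|w+n|\le\frac32(|w|+|n|)$ yields $g(w,n)\ge\frac12\eta\delta\ge\frac25\eta\beta$.
\end{proof}

\subsection{Construction of the Operator}

Let $t_k=1/c_k$ if $c_k\ge10^3$, and $t_k=1/(4\cdot10^4)$ otherwise. Define
\[
\varepsilon_k=t_k^2+t_{k+1}^2+t_{k+2}^2\le3\cdot10^{-6},\qquad r_0=1,\qquad s_k=t_kr_k,\qquad r_{k+1}=(1-2\cdot10^4\varepsilon_k)s_k.
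\]
Before step $k$ we hold a point $m_k$ and a unit vector $e_k$, starting from $m_0=z^0$ and $e_0=1$. The points $m_k\pm r_ke_k$ play the role of the two candidates in Section \ref{sec-ex}.

When the method presents $z^k$, we call step $k$ \emph{near} if $c_k\ge10^3$ and $|z^k-m_k|\le20r_k$, and \emph{far} otherwise. With $h_k=|\ip{z^k-m_k}{\ii e_k}|$, set
\[
m_{k+1}=m_k\pm\ell_ke_k,\qquad
\ell_k=\begin{cases}r_k-2t_kh_k&\text{at a near step},\\ r_k/2&\text{at a far step},\end{cases}
\]
where the sign is chosen so that $\ip{z^k-m_k}{m_{k+1}-m_k}\le0$. Then set
\[
D_k=|z^k-m_{k+1}|,\qquad d_k=(z^k-m_{k+1})/D_k,\qquad e_{k+1}=\ii d_k.
\]
We have $r_k/2\le\ell_k\le r_k$ and $D_k^2\ge\ell_k^2+|z^k-m_k|^2$. The solution will be $z^*=m_\infty:=\lim m_k$, and
\begin{equation}\label{tail}
|m_l-m_k|\le2r_k\qquad(k\le l\le\infty).
\end{equation}

At a near step, $r_k=\ell_k+2t_kh_k\le(1+4t_k^2)^{1/2}D_k$, so $(1-2t_k^2)r_k\le D_k\le21r_k$. Moreover $|\ip{e_{k+1}}{e_k}|=h_k/D_k\le2h_k/r_k$, whence
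\begin{equation}\label{retreat}
|\ip{m_{k+2}-m_k}{e_k}|\le\ell_k+2t_kh_k=r_k\qquad\text{at a near step}.
\end{equation}
We answer a near step with $\tilde z^k=m_{k+1}+68t_{k+1}s_kd_k$. Then
\begin{equation}\label{usize}
u^k=t_k(D_k-68t_{k+1}s_k)d_k,\qquad(1-36\varepsilon_k)s_k\le|u^k|\le21s_k.
\end{equation}
At a far step, either $c_k\ge10^3$ and $D_k\ge20r_k$, or $c_k<10^3$ and $D_k\ge r_k/2$. In both cases
\begin{equation}\label{farD}
D_k\ge10\max\{2c_k,1\}\,s_k.
\end{equation}
The answer at a far step is given in \eqref{faranswer} below.

Let $f(k)$ be the first far index that is at least $k$, and let $p_k=m_{f(k)+1}$. If there is no such index, let $p_k=m_\infty$. Thus $p_k=p_{k+1}$ at a near step and $p_k=m_{k+1}$ at a far step. By \eqref{tail},
\begin{equation}\label{pz}
|z^*-p_k|\le2s_k,\qquad|p_{k+1}-p_k|\le2s_k.
\end{equation}

\begin{lemma}\label{lem-check}
Let step $k$ be near. Put $\eta_k=t_{k+2}$ if step $k+1$ is near, and $\eta_k=\frac12$ otherwise. Then $y=\tilde z^k-p_k$, $u=u^k$ and $\eta=\eta_k$ satisfy the assumptions of Lemma \ref{lem-tent}, with $\beta\ge66s_{k+1}$.
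\end{lemma}

\begin{proof}
The vector $m_{k+2}-m_{k+1}$ is orthogonal to $d_k$, and $|p_k-m_{k+2}|\le2r_{k+2}\le2t_{k+1}s_k$. Hence $\beta=\ip y{d_k}$ satisfies
\[
66s_{k+1}\le66t_{k+1}s_k\le\beta\le70t_{k+1}s_k.
\]
With $\alpha=|\ip{p_k-m_{k+1}}{e_{k+1}}|$ we get $|y|^2+3\beta^2=\alpha^2+4\beta^2\le\alpha^2+19600\varepsilon_ks_k^2$. Also $|u|^2\ge(1-72\varepsilon_k)s_k^2$ by \eqref{usize}.

If step $k+1$ is far, then $\alpha=r_{k+1}/2$. The left side of \eqref{tenthyp} is at most $0.31s_k^2$, and the right side is at least $0.68s_k^2$. If step $k+1$ is near, then \eqref{retreat} and \eqref{tail} give
\[
\alpha\le r_{k+1}+2r_{k+3}\le(1-19999\varepsilon_k)s_k.
\]
The left side of \eqref{tenthyp} is now at most $(1-399\varepsilon_k)s_k^2$, and the right side is at least $(1-74\varepsilon_k)s_k^2$.
\end{proof}

For a near step, let $M_k(w)=M(w-p_k)$, with $M$ given by Lemmas \ref{lem-tent} and \ref{lem-check}. For a far step, let
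\[
M_k(w)=\chi(|w-p_k|/s_k)\,(p_{k+1}-p_k),
\]
where $\chi$ equals $1$ on $[0,8]$, equals $0$ on $[10,\infty)$, and is affine in between. Let $B_k=\{|w-p_k|\le50s_k\}$. In both cases $B_{k+1}\subset B_k$, and $M_k$ is nonexpansive, vanishes off the interior of $B_k$, and equals $p_{k+1}-p_k$ on $B_{k+1}$. At a near step this follows from $21\sqrt5<50<\frac45\cdot66$. At a far step it follows from \eqref{pz}, which also gives $B_{k+1}\subset\{|w-p_k|\le8s_k\}$.

Define $N_k=p_0+\sum_{j<k}M_j$. By induction, $N_k$ is nonexpansive and equals $p_k$ on $B_k$. Indeed, $N_{k+1}$ equals $p_k+M_k$ on $B_k$ and $N_k$ off the interior of $B_k$, and every segment splits into at most three pieces, each contained in one of these two sets. We answer a far step with
\begin{equation}\label{faranswer}
\tilde z^k=J_{c_kT_{N_k}}(z^k).
\end{equation}
This is not circular. At a far step $k$, the points $p_0,\dots,p_k$ are among $m_1,\dots,m_{k+1}$. Hence $N_k$, and Lemma \ref{lem-check} for the indices below $k$, involve only $z^0,\dots,z^k$.

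Finally, $|M_k|\le50s_k$, so $N:=\lim N_k$ exists and is nonexpansive. It equals $p_0$ outside $B_0$ and $p_k+M_k$ on $B_k\setminus B_{k+1}$.

\subsection{The Lower Bound}

\begin{theorem}\label{thm-det}
There is an absolute constant $C$ with the following property. Let $\dim H\ge2$. For every $a>0$, every parameter sequence $\{c_k\}$ and every deterministic method, there is $T\in\cT_a^\infty$ such that \eqref{lower} holds.
\end{theorem}

\begin{proof}
By \eqref{embed}, with $b$ the $H_0^\perp$-component of $z^0$, we may assume that $H=\C$. We take $T=T_N$.

First, we show that $T$ gives the stated answers. At a near step, the point $w=\tilde z^k+u^k/2$ lies in $B_k\setminus B_{k+1}$ and $N(w)=\tilde z^k-u^k/2$, by Lemma \ref{lem-tent}. Thus $u^k\in T(\tilde z^k)$. At a far step, let $w$ correspond to $(\tilde z^k,u^k)$ in the parametrization \eqref{minty} of $T_{N_k}$. Then
\[
z^k-p_k=(c_k+\tfrac12)(w-p_k)-(c_k-\tfrac12)(N_k(w)-p_k).
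\]
Since $N_k(p_k)=p_k$, we get $D_k\le\max\{2c_k,1\}|w-p_k|$, and \eqref{farD} gives $|w-p_k|\ge10s_k$. All $M_j$ with $j\ge k$ vanish at such a point, so $N(w)=N_k(w)$.

Second, we verify \eqref{cone}. By \eqref{pz}, $\bigcap_kB_k=\{z^*\}$, and so $N(z^*)=\lim p_k=z^*$. Outside $B_0$, the inequality follows from \eqref{pz} and the first part of \eqref{gfacts}. Let $w\in B_k\setminus B_{k+1}$. If step $k$ is near, Lemmas \ref{lem-tent} and \ref{lem-check} and the second part of \eqref{gfacts} give
\[
g(w-z^*,N(w)-z^*)\ge26\eta_ks_{k+1}-|z^*-p_k|.
\]
When step $k+1$ is far, this is nonnegative because $|z^*-p_k|\le2s_{k+1}$. When step $k+1$ is near, it is nonnegative because $p_k=p_{k+2}$, so that $|z^*-p_k|\le2t_{k+2}s_{k+1}$. Now let step $k$ be far. If $|w-p_k|\ge8s_k$, then $|w-z^*|\ge6s_k$, while $N(w)$ lies between $p_k$ and $p_{k+1}$, hence within $2s_k$ of $z^*$. If $|w-p_k|<8s_k$, then $N(w)=p_{k+1}$ is within $2s_{k+1}$ of $z^*$, while $|w-z^*|\ge48s_{k+1}$. In both cases the first part of \eqref{gfacts} applies. Thus $T\in\cT_1^\infty$.

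Third, we estimate the errors. At a near step,
\[
|z^k-z^*|\ge\ip{z^k-z^*}{d_k}\ge D_k-2r_{k+2}\ge(1-2t_k^2-2t_kt_{k+1})r_k.
\]
At a far step, $|z^k-z^*|\ge D_k-2r_{k+1}$, which is at least $r_k$ if $c_k\ge10^3$ and at least $r_k/3$ otherwise. Since $z^0=m_0$, we have $e_1\perp e_0$, so $|z^0-z^*|\le(1+t_0^2)^{1/2}+2t_0t_1$. Recall that
\[
r_k=\prod_{j<k}t_j(1-2\cdot10^4\varepsilon_j).
\]
We always have $t_j\le2\rho_j$. If $c_j\ge10^3$, then $t_j\ge\rho_j$. If $c_j<10^3$, then $\rho_j\ge1/1001$, so both $t_j/\rho_j$ and $1/3$ exceed $\exp(-C'\rho_j^2)$ for an absolute constant $C'$. These estimates together give \eqref{lower}.
\end{proof}

\section{Sharpness of the Summability Condition}\label{sec-sharp}

We now use the monotonicity between two consecutive evaluations to gain a little over the PPA. Consider the double step
\begin{equation}\label{two}
z^{k+1}=\tilde z^k-\beta u^k,\qquad z^{k+2}=\tilde z^{k+1}+(\beta/D)u^k,
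\end{equation}
where, with $c=c_{k+1}$,
\[
\mu=\mu_k=\min\Bigl\{c_k,\frac c{1+c^2}\Bigr\},\qquad\beta=\frac{\mu c}{2c+\mu},\qquad D=1+c^2+\mu c.
\]

\begin{lemma}\label{lem-two}
For $T\in\cT_1$, the scheme \eqref{two} satisfies
\begin{equation}\label{fejer}
\|z^{k+2}-z^*\|^2\le\|z^k-z^*\|^2-\tfrac12c_k^2\|u^k\|^2.
\end{equation}
If $\|u^k\|\le\tau$, then also $\|z^{k+1}-z^*\|\le2\rho_k\|z^k-z^*\|$ and
\begin{equation}\label{gain}
\|z^{k+2}-z^*\|^2\le(1-\tfrac25\mu_k^2)\,\rho_k^2\rho_{k+1}^2\|z^k-z^*\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $z^*=0$, and write $(x,u)=(\tilde z^k,u^k)$ and $(y,v)=(\tilde z^{k+1},u^{k+1})$. Then $x=y+\beta u+cv$, and monotonicity gives
\begin{equation}\label{pair}
0\le\ip{x-y}{u-v}=\beta\|u\|^2+(c-\beta)\ip uv-c\|v\|^2.
\end{equation}
The right side is at most $(\|u\|-\|v\|)(\beta\|u\|+c\|v\|)$, so $\|v\|\le\|u\|$. Expand $\|x\|^2$, and use $\ip yv\ge0$ and $\mu$ times \eqref{pair}. Since $\mu(c-\beta)=2c\beta$ and $\beta\le\mu/2$, we obtain
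\begin{equation}\label{Q}
\|y+\beta u\|^2+(D-1)\|v\|^2\le Q:=\|x\|^2+\tfrac12\mu^2\|u\|^2.
\end{equation}
By convexity,
\begin{equation}\label{conv}
D\|z^{k+2}\|^2\le\|y+\beta u\|^2+(D-1)\|y\|^2.
\end{equation}
Also $\|y\|^2\le\|z^{k+1}\|^2\le\|x\|^2+\beta^2\|u\|^2\le Q$. Hence $\|z^{k+2}\|^2\le Q$, and \eqref{fejer} follows from \eqref{firm} and $\mu\le c_k$.

If $\|u\|\le\tau$, then $\|x\|\le\|u\|$ and $\|y\|\le\|v\|$. The first inequality, \eqref{firm} and $\mu\le c_k$ give $Q\le(1+\frac12\mu^2)\rho_k^2\|z^k\|^2$, which bounds $z^{k+1}$. The second inequality, \eqref{Q} and \eqref{conv} give $D\|z^{k+2}\|^2\le Q$. Finally $D\ge(1+\mu^2)\rho_{k+1}^{-2}$, and $(1+\frac12\mu^2)/(1+\mu^2)\le1-\frac25\mu^2$ because $\mu\le\frac12$.
\end{proof}

\begin{theorem}\label{thm-iff}
Let $\dim H\ge2$ and $\inf_kc_k>0$. There is a deterministic method with $\|z^k-z^*\|=o(\Pi_k)$ for every $T\in\cT_a$ if and only if $\sum_kc_k^{-2}=\infty$. If the series converges, then every deterministic method has $\inf_k\|z^k-z^*\|/\Pi_k>0$ for some $T\in\cT_a^\infty$.
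\end{theorem}

\begin{proof}
The convergent case follows from Theorem \ref{thm-det}. Suppose that the series diverges, and let $\kappa=\inf_kc_k$. Then $\mu_k\ge\kappa^2/((1+\kappa^2)c_{k+1})$, so $\sum\mu_k^2$ diverges over the even or over the odd indices. Apply \eqref{two} at all indices of that parity, after one PPA step if the parity is odd. By \eqref{fejer}, $u^k\to0$ along these indices. Hence the remaining estimates of Lemma \ref{lem-two} hold eventually, and they give $\|z^k-z^*\|/\Pi_k\to0$.
\end{proof}

\begin{remark}
Let $\dim H\ge2$ and $c_k\equiv c\ge a$, and write $\rho=\rho_k$. Then $\mu_k^2=\rho^2(1-\rho^2)\ge\rho^2/2$. By Theorem \ref{thm-det} and \eqref{gain}, the best R-linear factor $\rho_*$ that deterministic methods can guarantee on $\cT_a$ satisfies $\rho e^{-C\rho^2}\le\rho_*\le\rho e^{-\rho^2/20}$. So the best factor in \cite{TY} can be improved, by an amount of exact order $(a/c)^3$.
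\end{remark}

\begin{remark}
The restriction $\dim H\ge2$ is needed. On the line, for $T\in\cT_a^\infty$, the solution lies between $\tilde z^k$ and $\tilde z^k-au^k$. Taking the midpoint, that is, \eqref{GPPA} with $\gamma_k=1+a/(2c_k)$, gives the factor $a/(2c_k)$. Over-relaxation of this kind goes back to Bertsekas \cite{Bert}.
\end{remark}

\section{A Lower Bound for Randomized Methods}\label{sec-rlow}

Against a randomized method the operator must be fixed in advance. We draw it at random, with an independent translation and an independent phase on each scale.

\subsection{A Random Operator}

Let $n\in\{1,2,4\}$ and $0<\sigma<\sigma'<\sigma_n$. By Lemma \ref{lem-curve}, as $s\downarrow0$,
\[
\E|\zeta-\Gamma(\theta)|^{-s}\le1-s\log\sigma_n+O(s^2)
\]
uniformly for $|\zeta|\le2$. For $|\zeta|>2$ the left side is at most $1$. We fix $s\in(0,\frac14]$ such that it is at most $(\sigma')^{-s}$ for all $\zeta$. For $0<\epsilon\le\frac1{10}$, the curve $G=\epsilon+(1-2\epsilon)\Gamma$ satisfies $\re G\ge\epsilon$, $|G|\le1-\epsilon$ and
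\begin{equation}\label{W}
\E|\zeta-G(\theta)|^{-s}\le W:=((1-2\epsilon)\sigma')^{-s}\qquad(\zeta\in\F_n).
\end{equation}
Choose $\epsilon$, and then $\lambda\in(0,\epsilon]$, so small that
\[
A:=(1+\epsilon)^{2n+1}W<\sigma^{-s},\qquad1+2\pi\max|G'|\le\epsilon\log(1/\lambda).
\]
For $j\ge0$, let $\chi_j(u)$ equal $0$ for $|u|\ge\lambda^j$, equal $1$ for $|u|\le\lambda^{j+1}$, and be affine in $\log|u|$ in between. Let $\xi_j$ be uniform on the unit ball of $\F_n$ and $\theta_j$ uniform on $[0,2\pi]$, all independent. Define
\begin{equation}\label{S}
S(u)=\sum_{j\ge0}\chi_j(u)\lambda^{j+2}\xi_j+G\Bigl(\sum_{j\ge0}\chi_j(u)\theta_j\Bigr)u\quad(u\ne0),\qquad S(0)=z^*:=\sum_{j\ge0}\lambda^{j+2}\xi_j.
\end{equation}

\begin{lemma}
Every realization of $S$ is monotone and nonexpansive on $\F_n$. Hence $T=S^{-1}\in\cT_1^\infty$.
\end{lemma}

\begin{proof}
The map $S$ is continuous, and it is $C^1$ away from the origin and the spheres $|u|=\lambda^j$. For $\lambda^{j+1}<|u|<\lambda^j$, its derivative is
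\[
h\mapsto Gh+\ip{\nabla\chi_j(u)}h\,(\lambda^{j+2}\xi_j+\theta_jG'u).
\]
For $|u|>1$ only the first term is present. As $|\nabla\chi_j(u)|=1/(|u|\log(1/\lambda))$, the second term has norm at most $\epsilon|h|$. Since $\ip{Gh}h=(\re G)|h|^2$ and $|Gh|=|G||h|$, the derivative is monotone and has norm at most $1$. Integration along segments proves the first claim. A continuous monotone map on the whole space is maximal, which proves the second.
\end{proof}

Apply a measurable deterministic method to this $T$. Then $u^k$ is the unique solution of $c_ku+S(u)=z^k$, and
\begin{equation}\label{uz}
c_k|u^k|\le|z^k-z^*|\le(c_k+1)|u^k|.
\end{equation}
We control the negative moments
\[
E_k=\E|z^k-z^*|^{-s},\qquad U_k=(c_k+1)^sE_k,\qquad\Sigma_k=1+\sum_{l<k}U_l.
\]

\begin{lemma}\label{lem-mom}
All $E_k$ are finite. There is $C_0$, independent of $k$, such that
\[
E_{k+1}\le AU_k+C_0\Sigma_k\qquad\text{whenever }c_k\ge\lambda^{-5}.
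\]
\end{lemma}

\begin{proof}
Let $\cG_j$ be generated by $(\xi_l,\theta_l)_{l<j}$. It determines $S$ on $\{|u|\ge\lambda^j\}$, as well as $m_j:=\sum_{l<j}\lambda^{l+2}\xi_l$, and $|z^*-m_j|\le2\lambda^{j+2}$. Let $L_k$ be the least $j\ge0$ with $|u^l|\ge\lambda^j$ for all $l<k$. Suppose that two realizations share $(\xi_l,\theta_l)_{l<j}$ and that $L_k\le j$ for one of them. By the uniqueness of each $u^l$, they produce the same $u^0,\dots,u^{k-1}$ and $z^0,\dots,z^k$. So $L_k$ is a stopping time, and these vectors are $\cG_{L_k}$-measurable.

Given all variables except $\xi_j$, the point $z^*$ is uniform on a ball of radius $\lambda^{j+2}$. Since $s<n$, we obtain the first of the estimates
\begin{equation}\label{crude}
\E\bigl[|z^k-z^*|^{-s}\bigm|\cG_{L_k}\bigr]\le C_1\lambda^{-sL_k},\qquad\E\lambda^{-sL_k}\le\lambda^{-s}\Sigma_k,
\end{equation}
with $C_1$ independent of $k$. The second follows from $\lambda^{-sL_k}\le1+\lambda^{-s}\sum_{l<k}|u^l|^{-s}$ and \eqref{uz}. By induction on $k$, $L_k$ is almost surely finite and $E_k<\infty$.

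Now write $z=z^k$ and $c=c_k\ge\lambda^{-5}$. Let $L$ be the least $j\ge L_k$ with $|z-m_j|\ge c\lambda^{j+5}$. This is a stopping time, and it is almost surely finite because $z\ne z^*$. As $|z-m_L|\ge\lambda^L$,
\begin{equation}\label{flat}
1-3\lambda^2\le\frac{|z-y|}{|z-m_L|}\le1+3\lambda^2\qquad\text{if }|y-m_L|\le3\lambda^{L+2}.
\end{equation}
On the event $\{L=L_k\}\in\cG_{L_k}\subset\cG_{L_{k+1}}$, \eqref{uz} and \eqref{flat} give $|u^k|\ge\lambda^{L_k+6}$, so $L_{k+1}\le L_k+6$. By \eqref{crude}, this event contributes at most $C_1\lambda^{-7s}\Sigma_k$ to $E_{k+1}$.

Next consider the event $\{L=j>L_k\}\in\cG_j$. By the minimality of $L$, whatever the remaining variables are,
\[
|u^k|\le|z-z^*|/c\le\lambda^{j+4}+2\lambda^{j+1}/c\le\lambda^{j+3}.
\]
Condition on all variables except $(\xi_j,\theta_j)$. Then $z^*$ is uniform on a ball $B$ of radius $\lambda^{j+2}$ and is independent of $\theta:=\theta_j$. Moreover $z^{k+1}=\Phi(u^k)$ for a fixed function $\Phi$. For $0<|u|\le\lambda^{j+3}$, formula \eqref{S} reads
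\[
S(u)=z^*+b(u)+G(\theta+\phi(u))u,
\]
where $b$ and $\phi$ do not depend on $(\xi_j,\theta_j)$. Thus $z^*=F_\theta(u^k)$, where
\[
F_\theta(u)=z-cu-b(u)-G(\theta+\phi(u))u
\]
is $(c+1)$-Lipschitz. Let $B^+$ be the ball concentric with $B$ whose radius is $1+\lambda$ times as large. Since $|z-cu^k-z^*|\le|u^k|$, the vector $u^k$ lies in the set
\[
\Omega=\{u:|u|\le\lambda^{j+3},\ z-cu\in B^+\},
\]
which does not depend on $\theta$. For each $\theta$ we change variables from $z^*$ to $u^k$, with Jacobian at most $(c+1)^n$. For fixed $u$ we have $\Phi(u)-F_\theta(u)=(G(\theta+\phi(u))-\zeta)u$ with $\zeta$ independent of $\theta$, so \eqref{W} applies. The conditional mean of $|z^{k+1}-z^*|^{-s}$ is therefore at most
\begin{align*}
\frac{(c+1)^n}{|B|}\int_\Omega\E_\theta|\Phi(u)-F_\theta(u)|^{-s}\,du
&\le\frac{(c+1)^nW}{|B|}\int_\Omega|u|^{-s}\,du\\
&\le(1+\lambda)^{2n}Wc^s\max_{y\in B^+}|z-y|^{-s}.
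\end{align*}
By \eqref{flat}, the maximum is at most $(1+\lambda)|z-z^*|^{-s}$ for every $z^*\in B$. Summing over $j$, the event $\{L>L_k\}$ contributes at most $Ac^sE_k\le AU_k$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm-rlow}
Let $c_k\to\infty$, $n\in\{1,2,4\}$, $\dim H\ge n$ and $0<\sigma<\sigma_n$. For every randomized method there is a maximal monotone $T$, with $T^{-1}$ single-valued and $a$-Lipschitz on all of $H$, such that almost surely $\|z^k-z^*\|\ge\sigma^k\Pi_k$ for all large $k$.
\end{theorem}

\begin{proof}
By \eqref{embed} we may take $H=\F_n$. Fix the seed of the method, and put $V_k=AU_k+C_0\Sigma_k$. For large $k$, Lemma \ref{lem-mom} gives $E_{k+1}\le V_k$, and hence
\[
V_{k+1}\le\bigl(A(c_{k+1}+1)^s+1+C_0/A\bigr)V_k.
\]
As $c_k\to\infty$, it follows that $\limsup_k(\Pi_k^sE_k)^{1/k}\le A<\sigma^{-s}$. By Markov's inequality, the event $|z^k-z^*|<\sigma^k\Pi_k$ has probability at most $\sigma^{sk}\Pi_k^sE_k$, and these numbers are summable. By the Borel--Cantelli lemma, the assertion holds for each seed and almost every $S$. By Fubini's theorem, it holds for some $S$ and almost every seed.
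\end{proof}

\section{Acceleration by Randomization in Low Dimensions}\label{sec-rup}

In this section $c_k\to\infty$ and $T\in\cT_1$. Our methods propose a random point $z^{k+1}$ with $\|z^{k+1}-\tilde z^k\|\le\|u^k\|$. Since the Lipschitz condition is only local, we accept the proposal if $\|u^k\|\le2^{-k}$, and take $z^{k+1}=\tilde z^k$ otherwise.

\begin{lemma}\label{lem-safe}
In every run, $u^k\to0$, and all proposals are accepted from some index on.
\end{lemma}

\begin{proof}
We have $\|z^{k+1}-z^*\|\le\|z^k-z^*\|+2^{-k}$, so $u^k\to0$ by \eqref{firm}. For large $k$ this gives $\|z^{k+1}-z^*\|\le2\|u^k\|\le(2/c_k)\|z^k-z^*\|$. The convergence is thus superlinear, and eventually $\|u^k\|\le2^{-k}$.
\end{proof}

If some $u^k$ vanishes, the method stays at $z^*$. We shall use the following consequence of the Azuma--Hoeffding inequality: if uniformly bounded adapted variables $X_j$ have conditional means at most $b$, then
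\begin{equation}\label{slln}
\limsup_{k\to\infty}\frac1k\sum_{j<k}X_j\le b\qquad\text{almost surely}.
\end{equation}

\subsection{Dimensions One and Two}

\begin{theorem}\label{thm-12}
Let $c_k\to\infty$ and $H=\F_n$ with $n\le2$. Then $\sigma(H)\le\sigma_n$.
\end{theorem}

\begin{proof}
Propose $z^{k+1}=\tilde z^k-\Gamma(\theta_k)u^k$, with independent uniform $\theta_k$. Let $q_k=(\tilde z^k-z^*)/u^k$ if $0<|u^k|\le\tau$, and $q_k=0$ otherwise. Monotonicity and the Lipschitz condition say that $q_k\in K_n$, and $q_k$ is determined before $\theta_k$ is drawn. For $\epsilon>0$ let $X_k=\log\max\{\epsilon,|q_k-\Gamma(\theta_k)|\}$. By Lemma \ref{lem-curve}, its conditional mean is at most $\log\sigma_n+o(1)$ as $\epsilon\downarrow0$, uniformly in $q_k$. By Lemma \ref{lem-safe} and \eqref{firm}, $|z^{k+1}-z^*|\le e^{X_k}|z^k-z^*|/c_k$ for large $k$. Apply \eqref{slln}, use $c_k\rho_k\to1$, and let $\epsilon\downarrow0$.
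\end{proof}

\begin{remark}
If $c_k>a$, these iterates satisfy the relative error criterion of \cite{Rock,TY}, with $\gamma=1$ and tolerance $a/(c_k-a)$. When also $\sum1/c_k<\infty$, the method is an instance of the classical inexact PPA, and its errors improve the worst-case rate of the exact one.
\end{remark}

\subsection{Dimension Three}

The gain in $\R^3$ rests on the fact that two planes through the origin share a line. Let $\mathcal C$ be the set of $T\in\cT_1^\infty$ on $\R^3$ with $z^*=0$. Any sequence of operators in $\cT_1$ with $z^*=0$ and $\tau\to\infty$ has a subsequence whose resolvents $(I+T)^{-1}$ converge locally uniformly, by the Arzel\`a--Ascoli theorem. The limit is the resolvent of an operator in $\mathcal C$, whose graph contains every limit of graph points. We refer to this as \emph{compactness}.

For $u\ne0$, $\|x\|\le\|u\|$ and $\ip xu\ge0$, put
\[
\Delta(x,u)=\bigl(\|u\|^2-\|x\|^2+2\ip xu\bigr)/\|u\|^2\in[0,2],
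\]
and let $\Delta(0,0)=1$. Then $\Delta=0$ means that $x$ and $u$ are orthogonal and have the same positive length. For $0\le\beta\le1$,
\begin{equation}\label{defect}
\|x-\beta u\|^2\le\bigl(1+\beta^2-\beta\Delta(x,u)\bigr)\|u\|^2.
\end{equation}

\begin{lemma}\label{lem-rigid}
If $(x,u)$ and $(x',u')$ are graph points of $T\in\mathcal C$ with $\Delta=0$, then $\operatorname{span}\{x,u\}=\operatorname{span}\{x',u'\}$.
\end{lemma}

\begin{proof}
For a graph point $(y,v)$, the function $t\mapsto\ip{y-tx}{v-tu}$ is affine and is nonnegative at $0$ and $1$. By maximality, the graph contains $t(x,u)$, and likewise $t(x',u')$, for $0\le t\le1$. Dilating the graph and using compactness, we may assume this for all $t\ge0$. Letting $t\to\infty$ gives
\begin{equation}\label{ray}
\ip xv+\ip yu\le0\qquad\text{for all graph points }(y,v).
\end{equation}
Every $v$ occurs in a graph point. Indeed, $y_c=J_{cT}(cv)$ satisfies $\|y_c\|\le\|v-y_c/c\|\le\|v\|$, and we may let $c\to\infty$ along a subsequence. For $v=tx$, \eqref{ray} and $\|y\|\le\|v\|$ force $y=-tu$. So the graph contains the ray through $(-u,x)$ and, by repetition, those through $(-x,-u)$ and $(u,-x)$. Applying \eqref{ray} to all four rays, we get
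\[
\ip yu=-\ip xv,\qquad\ip yx=\ip uv
\]
for all graph points, and similarly for $(x',u')$. Take a unit vector $v$ that lies in both planes, and $y\in T^{-1}(v)$. These identities show that the projection of $y$ onto either plane is a unit vector orthogonal to $v$. As $\|y\|\le1$, both planes equal $\operatorname{span}\{y,v\}$.
\end{proof}

Given $\beta\in(0,\frac12]$ and $\delta\in(0,\frac18]$, consider the following double step from $(\tilde z^k,u^k)$. With probability $1-\beta^{3/2}$, use
\begin{equation}\label{ruleA}
z^{k+1}=\tilde z^k-\beta u^k,\qquad z^{k+2}=\tilde z^{k+1}-\beta u^{k+1}.
\end{equation}
With probability $\beta^{3/2}$, use
\begin{equation}\label{ruleB}
z^{k+1}=\tilde z^k-\tfrac12\|u^k\|\xi,\qquad z^{k+2}=\tilde z^{k+1}-\delta^{3/2}u^{k+1}\pm\delta\|u^{k+1}\|\nu.
\end{equation}
Here $\xi$ is uniform on the unit circle orthogonal to $u^k$, the sign is a fair coin, and $\nu$ is a unit vector orthogonal to $u^k$ and $u^{k+1}$. Put
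\[
X=\log\max\bigl\{\tfrac18,\ c_{k+1}\|z^{k+2}-z^*\|/\|u^k\|\bigr\}.
\]

\begin{lemma}\label{lem-3}
There are absolute constants $\beta$ and $\delta$ such that $X\le\log4$ and $\E X\le-\beta^2$ whenever $H=\R^3$, $T\in\cT_1$, $0<\|u^k\|\le\tau$ and $c_{k+1}\ge1/\beta$.
\end{lemma}

\begin{proof}
Write $c=c_{k+1}$. By translation, rotation and dilation of the graph, we may assume that $z^*=0$, that $u^k=e$ is a fixed unit vector, and that $\tau\ge1$. Then $c\|u^{k+1}\|\le\|z^{k+1}\|\le2$. Hence $\|u^{k+1}\|\le\tau$ and $\|z^{k+2}\|\le2\|u^{k+1}\|$, so $X\le\log4$.

We first choose $\delta$. Consider an operator in $\mathcal C$ with graph points $(y,q)$ and $(w,v)$, where
\[
\|q\|=\|\xi\|=1,\qquad\Delta(y,q)=0,\qquad v=q-\xi/2.
\]
Let $\nu$ be a unit vector orthogonal to $v$ in a plane that contains $q$ and $\xi$. Call $\xi$ \emph{good} if $|\ip\xi q|\le\sqrt3/2$. If $\xi$ is good and $\Delta(w,v)=0$, Lemma \ref{lem-rigid} gives $w=\pm\|v\|\nu$. By compactness, there is an absolute $\eta>0$ such that, for good $\xi$, the inequality $\Delta(w,v)\le\eta$ implies $\ip w\nu^2\ge0.9\|v\|^2$. Let $R_\pm$ be the norms of $w-\delta^{3/2}v\pm\delta\|v\|\nu$. By \eqref{defect},
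\[
\frac{R_+^2R_-^2}{\|v\|^4}\le\bigl(1+\delta^2+\delta^3-\delta^{3/2}\Delta(w,v)\bigr)^2-4\delta^2\frac{\ip w\nu^2}{\|v\|^2}.
\]
Distinguishing $\Delta(w,v)\le\eta$ from $\Delta(w,v)>\eta$, we can fix $\delta$ so small that the right side is at most $1-1.5\delta^2$ for good $\xi$, and at most $1+2.1\delta^2$ for all $\xi$. Then
\begin{equation}\label{avg}
\frac12\sum_\pm\log\max\{\tfrac18,R_\pm\}\le\log\|v\|+\frac{\delta^2}4\cdot\begin{cases}-1.5&\text{for good }\xi,\\ \phantom-2.1&\text{otherwise}.\end{cases}
\end{equation}
The truncation does no harm here. If one of $R_\pm$ is below $\frac18\le\|v\|/4$, then both truncated values are at most $\|v\|/2$.

Suppose now that no $\beta$ works. Then there is a sequence of instances with $\beta\to0$, $c\to\infty$ and $\E X>-\beta^2$. Let $\Delta_0$ and $\Delta_1$ be the values of $\Delta$ at the two graph points met by \eqref{ruleA}. By \eqref{defect} and \eqref{firm}, that rule gives
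\[
X\le\beta^2-\tfrac12\beta(\Delta_0+\Delta_1).
\]
Let $\bar X\le\log4$ be the mean of $X$ under \eqref{ruleB}. From $\E X>-\beta^2$ we deduce
\begin{equation}\label{contra}
\Delta_0+\Delta_1=O(\beta^{1/2}),\qquad\bar X>-2\beta^{1/2}.
\end{equation}
Along a subsequence, $\tilde z^k$ tends to a unit vector $q\perp e$, and the operators whose graphs are dilated by $c$ converge to an operator in $\mathcal C$. Under either rule, $cu^{k+1}=z^{k+1}-\tilde z^{k+1}$ and $\|\tilde z^{k+1}\|\le2/c$. Under \eqref{ruleA}, the pair $c(\tilde z^{k+1},u^{k+1})$ therefore has a cluster point $(y,q)$ with $\Delta(y,q)=0$. Under \eqref{ruleB}, for each fixed $\xi$, its cluster points have the form $(w,q-\xi/2)$, and $\nu$ lies in the plane $e^\perp$, which contains $q$ and $\xi$. So \eqref{avg} applies to each of them.

The vector $\xi$ is good with probability $\frac23$, and $\E\log\|q-\xi/2\|=0$ by the mean value property in $e^\perp$. As $X\le\log4$, Fatou's lemma gives
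\[
\limsup\bar X\le\tfrac14\delta^2\bigl(\tfrac13\cdot2.1-\tfrac23\cdot1.5\bigr)<0.
\]
This contradicts \eqref{contra}.
\end{proof}

\begin{theorem}\label{thm-table}
For every $a>0$ and every sequence $c_k\to\infty$, the constant $\sigma(H)$ satisfies \eqref{table}. In particular, $\sigma(H)<1$ if and only if $\dim H\le3$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm-rlow}. The upper bounds for $\dim H\le2$ and $\dim H\ge4$ follow from Theorem \ref{thm-12} and \eqref{rate}. In dimension three, propose the double step \eqref{ruleA}--\eqref{ruleB} at each $k=2j$, with fresh random choices. If the assumptions of Lemma \ref{lem-3} hold at $k$, let $X_j$ be the value that $X$ would take if both proposals were accepted. Otherwise let $X_j=-\beta^2$. By Lemma \ref{lem-safe} and \eqref{firm},
\[
\|z^{k+2}-z^*\|\le e^{X_j}\|z^k-z^*\|/(c_kc_{k+1})
\]
for large $j$. Lemma \ref{lem-3} and \eqref{slln} now give $\sigma(H)\le e^{-\beta^2/2}<1$.
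\end{proof}

\section{Conclusion}\label{sec-con}

The optimality question of \cite{TY} concerned one relaxation parameter, and we have studied it for all methods that use the same resolvents. In dimension at least two, Rockafellar's bound is optimal up to a constant factor among deterministic methods precisely when $\sum_kc_k^{-2}<\infty$. For $c_k\to\infty$, randomization improves it geometrically precisely in dimensions one, two and three.

Some questions remain. We have not determined $\sigma(H)$ in dimension three. Our constant $C$ in \eqref{lower} is very large, so that bound is informative only when $c_k/a$ becomes large. Finally, the lower bounds are for general maximal monotone operators. We do not claim them for subdifferentials, which is the case relevant to the augmented Lagrangian method.

\begin{thebibliography}{99}

\bibitem{AP} J. M. Altschuler and P. A. Parrilo, {\it Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule}, arXiv:2412.05790.

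\bibitem{Aziz} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, {\it Accelerating smooth games by manipulating spectral shapes}, Proceedings of AISTATS, 2020.

\bibitem{Bert} D. P. Bertsekas, {\it Combined primal-dual and penalty methods for constrained minimization}, SIAM J. Control, 13 (1975), pp. 521--544.

\bibitem{EB} J. Eckstein and D. P. Bertsekas, {\it On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators}, Math. Program., 55 (1992), pp. 293--318.

\bibitem{GY} G. Gu and J. Yang, {\it On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems}, arXiv:1905.04537.

\bibitem{GIGM} C. Guille-Escuret, A. Ibrahim, B. Goujaud and I. Mitliagkas, {\it Gradient descent is optimal under lower restricted secant inequality and upper error bound}, Advances in Neural Information Processing Systems, 35 (2022).

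\bibitem{JSY} Z. Jia, Y. Shehu and Y. Yao, {\it Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding}, arXiv:2607.24643.

\bibitem{Kim} D. Kim, {\it Accelerated proximal point method for maximally monotone operators}, Math. Program., 190 (2021), pp. 57--87.

\bibitem{Luque} F. J. Luque, {\it Asymptotic convergence analysis of the proximal point algorithm}, SIAM J. Control Optim., 22 (1984), pp. 277--293.

\bibitem{Mar} B. Martinet, {\it R\'egularisation d'in\'equations variationnelles par approximations successives}, Rev. Fran\c{c}aise Informat. Recherche Op\'erationnelle, 4 (1970), pp. 154--158.

\bibitem{Minty} G. J. Minty, {\it Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp. 341--346.

\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, New York, 1983.

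\bibitem{PR} J. Park and E. K. Ryu, {\it Exact optimal accelerated complexity for fixed-point iterations}, Proceedings of ICML, 2022.

\bibitem{Rans} T. Ransford, {\it Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Rock} R. T. Rockafellar, {\it Monotone operators and the proximal point algorithm}, SIAM J. Control Optim., 14 (1976), pp. 877--898.

\bibitem{RockALM} R. T. Rockafellar, {\it Augmented Lagrangians and applications of the proximal point algorithm in convex programming}, Math. Oper. Res., 1 (1976), pp. 97--116.

\bibitem{SA} H. Shugart and J. M. Altschuler, {\it Min-max optimization is strictly easier than variational inequalities}, arXiv:2511.03052.

\bibitem{TY} M. Tao and X. Yuan, {\it On the optimal linear convergence rate of a generalized proximal point algorithm}, J. Sci. Comput., 74 (2018), pp. 826--850; arXiv:1605.05474.

\end{thebibliography}
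\end{document}
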